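# Covariance-adapted debiasing to handle missing values: a sharp 1/n bound without condition number

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least squares regression with bounded covariates whose entries are missing independently at random. Sportisse, Boyer, Dieuleveut and Josse stated a $1/n$ excess risk bound for debiased averaged SGD that is free of the conditioning of the design. That bound fails for strongly correlated covariates. We debias in a metric learned from the stream, and obtain a one-pass estimator with excess risk $O\big((\sigma^2+\gamma^2\|\beta^\star\|^2/p_m)\,\bar d/n\big)$ for every $n$, with no further assumption. Here $\sigma^2$ is the noise level, $\gamma$ bounds the covariates, $p_m$ is the smallest observation probability, and $\bar d$ is an explicit effective dimension. It is at most $d/p_m^2$ for diagonally dominant precision matrices and $O(d/p_m)$ for incoherent factor models, whatever the condition number. The constant of the noise term is asymptotically optimal for every second-moment matrix. At bounded signal-to-noise ratio, the whole bound is minimax optimal up to a universal factor.

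## 1 Introduction

On complete data, one pass of averaged stochastic gradient descent (SGD) solves least squares at rate $1/n$, however ill-conditioned the design is [2]. Missing entries make conditioning matter again. Replacing an entry by zero creates noise along a coordinate axis, including in directions where the covariates hardly vary. On the other hand, correlated covariates carry information about one another, and an estimator should be able to use it.

**Context.** We observe i.i.d. copies of a pair $(X,y)\in\mathbb R^d\times\mathbb R$ with
$$y=X^T\beta^\star+\epsilon,\qquad \|X\|\le\gamma. \tag{1}$$
The noise has variance $\sigma^2$, and the $j$-th covariate is revealed with probability $p_j\ge p_m$. Theorem 4 of Sportisse et al. [1] asserts that averaged SGD on debiased, zero-imputed data has excess risk of order at most
$$\Big(\frac{\sigma^2}{p_m^2}+\frac{(1-p_m)\gamma^2\|\beta^\star\|^2}{p_m^3}\Big)\frac dn+\frac{\gamma^2\|\beta^\star\|^2}{p_m^2\,n}. \tag{2}$$
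Their algorithm does not satisfy (2) in general, even for $d=2$ (Section S1). We ask which quantity should replace $d/p_m^2$ for a given design, and how to attain it at every sample size without modeling the covariates.

**Related works.** Debiasing after zero imputation was used by Loh and Wainwright [3] and brought to SGD by Ma and Needell [4]. Wang et al. [5] and Risebrow and Berrett [6] studied the optimal dependence on a common observation probability $p$.

The closest result is in [6]. Using linear imputation with an estimated covariance, it obtains the minimax rate $\sigma^2d/(pn)+B^2d/(p^2n)$ for $\|\beta^\star\|\le B\lesssim\sigma$. It assumes sub-Gaussian covariates with a small-ball property, and its constants depend on the extreme eigenvalues of the design. The recent SGD guarantees of [7, 8] also require strong convexity. Without it, the classical bounds for partially observed attributes decay as $n^{-1/2}$ [9]. Ayme et al. [10] study a different risk, in which test inputs are incomplete too.

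Several of our tools are borrowed. The matrix $G_M$ below is the information for a Gaussian mean under incomplete observation [11], and $Q_M$ is the expected projection of sketch-and-project methods [12]. Refining a preconditioner in stages, in particular by halving a ridge, comes from [13, 14]. The rule for selecting a block average is that of Nemirovski and Yudin, as presented in [15]. Theorem 6 combines adversarial instrumental variables [16] with uniform median-of-means [17, 18].

**Contributions.**

- We give a leave-one-out correction that turns an unbiased imputation of $X$ into an unbiased estimate of $XX^T$. It multiplies the second moment by at most $\gamma^2/p_m$, in any metric. The gradient of [1] corresponds to a diagonal metric.
- We derive a one-pass algorithm with a $1/n$ bound for all $n$, under the assumptions of [1] (Theorem 4). It needs no kurtosis bound and no minimal sample size. It does not know $\sigma$, $\|\beta^\star\|$ or the design.
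- We prove matching lower bounds (Theorem 5), and characterize the designs that admit a polynomial constant, up to a factor $\log n$ (Theorem 6).
- On several classes with unbounded condition number, we obtain the order of (2) or gain a factor $1/p_m$ over it, when $p_m$ is bounded away from 1 (Proposition 7).

## 2 Problem setting

We assume (1) with $\mathbb E[\epsilon\mid X]=0$ and $\mathbb E[\epsilon^2\mid X]\le\sigma^2$, and that $H=\mathbb E[XX^T]$ is invertible. This covers the independent noise used in [1]. With $R(\beta)=\frac12\mathbb E(X^T\beta-y)^2$ and $\|u\|_M^2=u^TMu$, the excess risk is
$$R(\beta)-R(\beta^\star)=\tfrac12\|\beta-\beta^\star\|_H^2 .$$

The mask has independent entries $\delta_j\sim\mathcal B(p_j)$ and is independent of $(X,y)$. The $p_j>0$ are known. We see $y$, the set $S=\{j:\delta_j=1\}$ and the vector $\tilde X=(\delta_jX_j)_j$. Put $p_m=\min_jp_j$, $P=\operatorname{diag}(p_j)$, $\kappa_j=(1-p_j)/p_j$ and $\operatorname{sym}(A)=(A+A^T)/2$. The letter $C$ denotes universal constants.

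For $M\succ0$, let $M_S^-$ be the $d\times d$ matrix equal to $(M_{SS})^{-1}$ on $S\times S$ and to zero elsewhere. Then $\Pi_S=M^{1/2}M_S^-M^{1/2}$ is the orthogonal projection onto $M^{1/2}\mathbb R^S$. Define
$$G_M=\mathbb E[M_S^-],\qquad Q_M=\mathbb E[\Pi_S],\qquad d_{\rm NA}(M)=\operatorname{tr}(Q_M^{-1})=\operatorname{tr}(M^{-1}G_M^{-1}).$$
Both matrices are invertible, since a complete row has positive probability. The matrix $Q_H$ measures the average fraction of each linear form in $X$ that the observed entries explain linearly. Without missing values, $d_{\rm NA}=d$. For diagonal $M$, $d_{\rm NA}(M)=\sum_j1/p_j$.

We will often use the formula
$$u^TM_S^-u=\max\{2u^Tw-w^TMw:\ w\text{ supported on }S\}. \tag{3}$$
It shows that $M_S^-$ increases with $S$ and decreases with $M$. If $aM\preceq M'\preceq bM$ with $a>0$, then $M'^{-1}\preceq M^{-1}/a$ and $G_{M'}\succeq G_M/b$, so
$$d_{\rm NA}(M')\le(b/a)\,d_{\rm NA}(M). \tag{4}$$
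In particular $d_{\rm NA}$ is scale invariant. Our upper bound involves
$$\bar d(H)=\sup_{\mu\ge0}d_{\rm NA}(H+\mu I),\qquad d_n=\inf_{\lambda\ge0}\Big\{\sup_{\mu\ge\lambda}d_{\rm NA}(H+\mu I)+\frac{np_m\lambda}{\gamma^2}\Big\}\le\bar d(H).$$

## 3 One-pass estimation with missing values

Given a metric $M\succ0$, define the imputed vector and the debiased matrix
$$\hat X^M(S)=G_M^{-1}M_S^-\tilde X,\qquad A^M=\sum_{j\in S}X_j\big[\hat X^M(S)+\kappa_j\hat X^M(S\setminus\{j\})\big]e_j^T, \tag{5}$$
where $(e_j)$ is the canonical basis. The $j$-th column is corrected by imputing again with the $j$-th entry hidden. We write $\hat X^M$ for $\hat X^M(S)$.

**Lemma 1.** *For every $M\succ0$, $\mathbb E[\hat X^M\mid X,y]=X$ and $\mathbb E[A^M\mid X,y]=XX^T$.*

Thus $A^M\beta-y\hat X^M$ is an unbiased gradient of $R$, whatever the metric. For diagonal $M$ we have $\hat X^M=P^{-1}\tilde X$, and we recover the gradient of [1]. Algorithm 1 starts from that choice and tracks $H+\lambda I$ while $\lambda$ is repeatedly halved. It ends with one Newton step from the origin.

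> **Algorithm 1: Covariance-adapted debiasing**
>
> **Input:** $n$, $\gamma$, $(p_j)$, and $\eta\in(0,1/100]$.
>
> Set $\hat H_0=0$, $\lambda_t=2^{-t}\gamma^2/\eta$ and $r_\star=(500/\eta)^2$. For $t=0,1,\dots$:
>
> 1. Put $M_t=\operatorname{sym}(\hat H_t)+\lambda_tI$ and $\|A\|_t=\|M_t^{-1/2}A\|_F/\sqrt{\lambda_t}$. Put
> $$D_t=\max_{s\le t}d_{\rm NA}(M_s),\qquad \ell_t=\frac{400\gamma^2D_t}{\eta^2p_m\lambda_t},\qquad r_t=\frac n{\ell_t}.$$
> If $r_t<r_\star$, leave the loop.
> 2. (*Epoch $t$.*) Read $J_t=\lceil72\log r_t\rceil$ blocks of $\lceil\ell_t\rceil$ new observations, and average $A^{M_t}$ in each block. Among the $\|\cdot\|_t$-balls centered at a block average and containing more than half of the averages, take a smallest one. Call its center $H'$.
> 3. Put $M'=\operatorname{sym}(H')+\lambda_{t+1}I$. If $\|H'-\hat H_t\|_t\le2\eta$, $M'\succeq\lambda_{t+1}I/2$ and $M'\succeq M_t/4$, *accept* and set $\hat H_{t+1}=H'$. Otherwise leave the loop.
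>
> Let $T$ be the index at exit, and $\hat b$ the average of $y\hat X^{M_T}$ over the unread observations.
>
> **Output:** $\hat\beta_n=(\hat H_T+\lambda_TI)^{-1}\hat b$.

The last matrix is invertible because its symmetric part is $M_T\succ0$.

**Remark 1 (Cost).** Each observation takes $O(d^3)$ operations, since $M_{S\setminus\{j\}}^-$ is a rank-one modification of $M_S^-$. The matrix $G_{M_t}$ is needed once per value of $t$, and is an expectation over masks only. It can be replaced by an average over a polynomial number of simulated masks, which makes the algorithm run in polynomial time (Section S5).

## 4 Theoretical results

### 4.1 Technical results

The first lemma plays the role of the structured-noise property in [1, 2].

**Lemma 2.** *If $H\preceq aM$, then*
$$\mathbb E\|y\hat X^M\|_{M^{-1}}^2\le a(\sigma^2+\gamma^2\|\beta^\star\|^2)\,d_{\rm NA}(M),\qquad \mathbb E\|M^{-1/2}A^M\|_F^2\le\frac{a\gamma^2}{p_m}\,d_{\rm NA}(M).$$

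The matrix $A^M$ is whitened on one side only, so no fourth moment appears. This one-sided control is still enough to improve the metric. Put $x_t=\|\hat H_t-H\|_t$. Call state $t$ *accurate* if $x_t\le\eta$, and say that epoch $t$ *succeeds* if $\|H'-H\|_t\le\eta/3$.

**Lemma 3.** *State 0 is accurate, and the loop reads at most $\eta n$ observations. Moreover:*

1. *Every state satisfies $(1-2x_t)M_t\preceq H+\lambda_tI\preceq(1+2x_t)M_t$.*
2. *If epoch $t$ is accepted, then $x_{t+1}\le3(x_t+2\eta)$ and $d_{\rm NA}(M_{t+1})\le8\,d_{\rm NA}(M_t)$.*
3. *An epoch run from an accurate state succeeds with conditional probability at least $1-r_t^{-9}$. When it succeeds, it is accepted and the next state is accurate.*

Lemmas 1–3 are proved in Section S2.

### 4.2 Convergence results

**Theorem 4 (Streaming setting).** *Under the assumptions of Section 2, for every $n\ge1$, Algorithm 1 satisfies*
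$$\mathbb E\big[R(\hat\beta_n)-R(\beta^\star)\big]\le(1+C\eta)\frac{\sigma^2d_n}{2n}+\frac C{\eta^4}\,\frac{\gamma^2\|\beta^\star\|^2}{p_m}\,\frac{d_n}n, \tag{6}$$
*where $d_n\le\bar d(H)$. In the first term, $d_n$ may also be replaced by*
$$d_{\rm NA}(H)\Big(1+\frac{C\gamma^2d_n}{\eta^4p_m\,n\,\lambda_{\min}(H)}\Big).$$

For a class $\mathcal P$ of laws satisfying the assumptions of Section 2, let $\mathcal R_n(\mathcal P)=\inf_{\hat\beta}\sup_{\mathcal P}\mathbb E[R(\hat\beta)-R(\beta^\star)]$. The infimum is over all estimators based on $n$ incomplete observations.

**Theorem 5 (Lower bounds).** *Fix $\sigma,\gamma,B>0$.*

1. *Let $H\succ0$ satisfy $d\|H\|\le\gamma^2$. Let $\mathcal P$ consist of the laws with second moment $H$, $\|\beta^\star\|\le B$ and independent $\mathcal N(0,\sigma^2)$ noise. Then*
$$\liminf_n\ n\,\mathcal R_n(\mathcal P)\ge\sigma^2d_{\rm NA}(H)/2 .$$
2. *Let $d\ge2$, $p_j\equiv p$ and $\gamma B\le\sigma$. Let $D=3\bar d(H_1)$, where $H_1\succ0$ is any matrix of size $d-1$. Let $\mathcal P$ consist of the laws with $\bar d(H)\le D$ and $\|\beta^\star\|\le B$. Then*
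$$\liminf_n\ n\,\mathcal R_n(\mathcal P)\ge\frac1{66}\Big(\sigma^2+\frac{\gamma^2B^2}p\Big)D .$$

The proofs are in Sections S3 and S4.

**Additional comments.**

- The condition $d\|H\|\le\gamma^2$ only fixes the scale of $H$. So for every second-moment matrix, the noise constant of Algorithm 1 is asymptotically within a factor $1+C\eta$ of the best possible.
- Part 2 matches (6) up to a universal factor, including the extra $1/p$ in the signal term.
- At $\beta^\star=0$, the algorithm of [1] has limiting constant at least $\sigma^2d_0(H)/2$ (Section S1), where
$$d_0(H)=d+\sum_j\kappa_jH_{jj}(H^{-1})_{jj}.$$
Proposition 7 gives $\bar d(H)\le d_0(H)$. The ratio $d_0/\bar d$ is unbounded already for $d=2$.

### 4.3 What about the supremum over the ridge?

On a family of matrices that is stable under $H\mapsto H+\mu I$, the quantities $\bar d$ and $d_{\rm NA}$ have the same supremum, so nothing is lost in (6). For other families, the ridge can be removed at a polynomial price.

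**Theorem 6.** *Given $B\ge\|\beta^\star\|$, there is an estimator $\check\beta_n$, which does not use $H$ or $\sigma$, such that for every $n\ge1$*
$$\mathbb E\big[R(\check\beta_n)-R(\beta^\star)\big]\le C\Big(\sigma^2+\frac{\gamma^2B^2}{p_m}\Big)\frac{d^2\,\|Q_H^{-1}\|\,\log(2n)}n .$$

The proof is in Section S5. We do not claim that $\check\beta_n$ can be computed in polynomial time.

Since $\|Q_H^{-1}\|\le d_{\rm NA}(H)$, Theorems 5 and 6 give a characterization. On any scale-invariant family of second-moment matrices, a bound $\mathrm{poly}(d,1/p_m)(\sigma^2+\gamma^2B^2)\log(2n)/n$ holds for all $n$ if $d_{\rm NA}$ is polynomially bounded. The same bound without the logarithm holds only if it is.

### 4.4 On the impact of correlations

**Proposition 7.**

1. *Every $H$ satisfies $\bar d(H)\le d_0(H)$ and $d_n\le d/p_m+2\sqrt{(1-p_m)n}$.*
2. *If $H^{-1}=\sum_av_av_a^T$ and each $v_a$ has at most $s$ nonzero entries, then $Q_H\succeq p_m^sI$.*
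3. *If $H$ is block diagonal with blocks of size at most $s$, then $\bar d(H)\le d/p_m^s$. If $H^{-1}$ is diagonally dominant, then $\bar d(H)\le d/p_m^2$.*
4. *Let $H=\Psi+U\Lambda U^T$, where $\Psi\succ0$ has condition number at most $\chi$, $\Lambda\succeq0$ is arbitrary, and $U\in\mathbb R^{d\times k}$ has orthonormal columns. If every row of $U$ has squared norm at most*
$$\nu=\min\Big\{\frac{p_m^2}{32},\ \frac{p_m}{8\log(4k/p_m)}\Big\},$$
*then $\bar d(H)\le12\chi d/p_m$.*

The proof is in Section S6.

**Strongly correlated covariates.** Diagonal dominance of $H^{-1}$ holds for $H_{jl}=r^{|j-l|}$ and for nonnegative equicorrelation, however close the correlation is to 1. On these designs, (6) is of order $(\sigma^2/p_m^2+\gamma^2\|\beta^\star\|^2/p_m^3)d/n$. This is the order of (2) when $p_m$ is bounded away from 1.

**Factor models.** For bounded $\chi$, part 4 gives $(\sigma^2/p_m+\gamma^2\|\beta^\star\|^2/p_m^2)d/n$, however strong the factors are. This gains a factor $1/p_m$ in both terms.

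**Other designs.** Part 2 applies to linear structural equation models with at most $s-1$ parents per variable, which are therefore covered by Theorem 6. By part 1, Algorithm 1 keeps a guarantee of order $n^{-1/2}$ when $\bar d$ is very large.

## 5 Discussion

Debiasing in a learned metric gives a distribution-free $1/n$ bound. Its constant reflects how well the observed covariates explain the missing ones, rather than the condition number.

The result has limits. Unlike (2), the signal term in (6) has no factor $1-p_m$, and we prove it optimal only for $\gamma B\le\sigma$. For well-conditioned sub-Gaussian designs, the signal term of [6] can be smaller, since it does not involve the radius $\gamma$. Algorithm 1 needs the horizon $n$, is more expensive per observation than SGD, and has large numerical constants. We have not tested it numerically. Whether the factor $d^2\log(2n)$ in Theorem 6 can be reduced to $d$ is left open.

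## S1 Discussion on the paper of Sportisse et al.

The proof of Lemma 2 in [1] uses $\tilde X\tilde X^T\preceq XX^T$. This is false for $X=(1,1)$ and $\tilde X=(1,0)$. The conclusion of their Theorem 4 is affected as well.

Take $\beta^\star=\beta_0=0$, independent noise of variance $\sigma^2$, and a constant step $\alpha<2/\|H\|$. With $A_k$ the matrix (5) for $M=I$, their recursion reads
$$\beta_k=(I-\alpha H)\beta_{k-1}+\alpha(\xi_k+\zeta_k),\qquad \xi_k=\epsilon_kP^{-1}\tilde X_k,\quad \zeta_k=(H-A_k)\beta_{k-1}.$$
Summing gives
$$\sum_{k=0}^n\beta_k=\sum_{k=1}^nH^{-1}\big(I-(I-\alpha H)^{n-k+1}\big)(\xi_k+\zeta_k).$$
Both $(\xi_k)$ and $(\zeta_k)$ are square-integrable martingale differences. They are mutually uncorrelated, because $\epsilon_k$ is centered and independent of the covariates, the masks and the past. Also $\mathbb E[\xi_k\xi_k^T]=\sigma^2(H+\operatorname{diag}(\kappa_jH_{jj}))$. Keeping only the contribution of the $\xi_k$, the averaged iterate satisfies
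$$\liminf_n\ n\,\mathbb E[R(\bar\beta_n)-R(\beta^\star)]\ge\sigma^2d_0(H)/2 .$$

Now let $X\in\{\pm1\}^2$ with $\mathbb E[X_1X_2]=r$, and let $p_1=p_2=p<1$. Then
$$d_0(H)=2+\frac{2(1-p)}{p(1-r^2)},$$
which diverges as $r\to1$. The bound stated in [1] does not depend on $r$, so it fails. In the same example $\bar d(H)\le2/p^2$, by Proposition 7.

## S2 Proofs of technical lemmas

### S2.1 Proof of Lemma 1

Since $M_S^-\tilde X=M_S^-X$, the first identity follows from the definition of $G_M$.

For a function $f$ of the mask, write $E_jf=p_jf(S\cup\{j\})+(1-p_j)f(S\setminus\{j\})$. This averages out $\delta_j$, so $E_jf$ does not depend on $\delta_j$. By (5),
$$A^Me_j=\frac{\delta_j}{p_j}\,X_j\,E_j\hat X^M. \tag{7}$$
Its conditional mean is $X_j\,\mathbb E[\hat X^M\mid X,y]=X_jX$. ∎

### S2.2 Proof of Lemma 2

We have $M_S^-HM_S^-\preceq aM_S^-MM_S^-=aM_S^-$. Hence $\mathbb E[\hat X^M(\hat X^M)^T]\preceq aG_M^{-1}$, and
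$$\mathbb E\|\hat X^M\|_{M^{-1}}^2\le a\,d_{\rm NA}(M).$$
The first claim follows from $\mathbb E[y^2\mid X,S]\le\sigma^2+\gamma^2\|\beta^\star\|^2$. For the second, (7) and Jensen's inequality give
$$\mathbb E\big[\|A^Me_j\|_{M^{-1}}^2\mid X\big]=\frac{X_j^2}{p_j}\mathbb E\big[\|E_j\hat X^M\|_{M^{-1}}^2\mid X\big]\le\frac{X_j^2}{p_m}\mathbb E\big[\|\hat X^M\|_{M^{-1}}^2\mid X\big].$$
Sum over $j$ and use $\|X\|\le\gamma$. ∎

### S2.3 Proof of Lemma 3

State 0 is accurate because $x_0=\|H\|_F/\lambda_0\le\gamma^2/\lambda_0=\eta$.

We have $\ell_t\ge1$ and $r_{t+1}\le r_t/2$, and every epoch that is run has $r_t\ge r_\star$. Using $\log r\le\sqrt r$, the number of observations read is at most
$$\sum_t146\,\ell_t\log r_t\le146\,n\sum_tr_t^{-1/2}\le500\,n\,r_\star^{-1/2}=\eta n .$$

*Part 1.* By construction $M_t\succeq\lambda_tI/2$. So for every matrix $A$ and vector $u$,
$$|u^TAu|\le\|u\|_{M_t}\,\|M_t^{-1/2}A\|_F\,\|u\|\le\sqrt2\,\|A\|_t\,\|u\|_{M_t}^2. \tag{8}$$
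Apply this to $A=H-\hat H_t$.

*Part 2.* The acceptance test and (8) give $M_t/4\preceq M_{t+1}\preceq2M_t$. By (4), $d_{\rm NA}(M_{t+1})\le8d_{\rm NA}(M_t)$. Also $\|\cdot\|_{t+1}\le\sqrt8\,\|\cdot\|_t\le3\|\cdot\|_t$, and the triangle inequality bounds $x_{t+1}$.

*Part 3.* Condition on the past. By part 1, $H\preceq(1+2\eta)M_t$. By Lemmas 1 and 2, each block average $\bar A$ satisfies
$$\mathbb E\|\bar A-H\|_t^2\le\frac{(1+2\eta)\gamma^2D_t}{p_m\lambda_t\ell_t}=\frac{(1+2\eta)\eta^2}{400}.$$
So $\|\bar A-H\|_t>\eta/9$ has probability at most $1/4$. By Hoeffding's inequality, more than half of the averages lie within $\eta/9$ of $H$, except with probability $e^{-J_t/8}\le r_t^{-9}$. In that case the selected ball has radius at most $2\eta/9$ and contains one of these averages. Hence $\|H'-H\|_t\le\eta/3$.

Suppose now that the epoch succeeds. Then $\|H'-\hat H_t\|_t\le4\eta/3$. Put $N=H+\lambda_{t+1}I$. Part 1 gives $M_t\preceq3N$, and (8) gives
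$$M'\succeq N-\tfrac\eta2M_t\succeq\tfrac34N .$$
Thus $M'\succeq\lambda_{t+1}I/2$ and $M'\succeq M_t/4$, so the epoch is accepted. Finally $x_{t+1}\le3\|H'-H\|_t\le\eta$. ∎

## S3 Proof of Theorem 4

**The Newton step.** Condition on the observations read in the loop. At least $(1-\eta)n$ fresh observations remain. For $w=\hat\beta_n-\beta^\star$,
$$(\hat H_T+\lambda_TI)w=(\hat b-H\beta^\star)+(H-\hat H_T-\lambda_TI)\beta^\star .$$
The first term is centered, by Lemma 1. The second has $M_T^{-1}$-norm at most $(x_T+\sqrt2)\sqrt{\lambda_T}\|\beta^\star\|$.

Since $\|w\|_{M_T}^2=w^T(\hat H_T+\lambda_TI)w$, Cauchy–Schwarz gives $\|w\|_{M_T}\le\|(\hat H_T+\lambda_TI)w\|_{M_T^{-1}}$. We also have $H\preceq(1+2x_T)M_T$. Put $V=\sigma^2+\gamma^2\|\beta^\star\|^2$. By Lemma 2, the conditional mean of $\|w\|_H^2$ is at most
$$Z=(1+2x_T)^2\frac{V\,d_{\rm NA}(M_T)}{(1-\eta)n}+(1+2x_T)(x_T+\sqrt2)^2\lambda_T\|\beta^\star\|^2. \tag{9}$$
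It remains to bound $\mathbb EZ$.

**Before the first failure.** Suppose that state $t$ is reached and all earlier epochs succeeded. Then states $0,\dots,t$ are accurate. By Lemma 3 and (4),
$$d_{\rm NA}(M_s)\le(1+5\eta)\,d_{\rm NA}(H+\lambda_sI)\qquad(s\le t). \tag{10}$$
We claim that $D_t\le(1+5\eta)d_n$. Fix $\lambda\ge0$ and $s\le t$, and distinguish three cases.

- If $s=0$, then $d_{\rm NA}(M_0)=d_{\rm NA}(I)=\lim_{\mu\to\infty}d_{\rm NA}(H+\mu I)$, by (4).
- If $\lambda_s\ge\lambda$, use (10).
- If $s\ge1$ and $\lambda_s<\lambda$, then $\ell_{s-1}\le n$ and $\lambda_{s-1}<2\lambda$. Hence $d_{\rm NA}(M_s)\le8D_{s-1}\le np_m\lambda/\gamma^2$.

Taking the infimum over $\lambda$ proves the claim. Now put
$$\lambda_\star=\frac{800\gamma^2d_nr_\star}{\eta^2p_mn}=\frac{C\gamma^2d_n}{\eta^4p_mn},\qquad d'=\min\Big\{d_n,\ \Big(1+\frac{\lambda_\star}{\lambda_{\min}(H)}\Big)d_{\rm NA}(H)\Big\}.$$
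By definition, $\lambda_t=400\gamma^2D_tr_t/(\eta^2p_mn)$. Also $H\preceq H+\lambda_tI\preceq(1+\lambda_t/\lambda_{\min}(H))H$. The claim, (10) and (4) therefore give
$$\lambda_t\le\lambda_\star\frac{r_t}{r_\star},\qquad d_{\rm NA}(M_t)\le(1+5\eta)\max\Big\{1,\frac{r_t}{r_\star}\Big\}\,d'. \tag{11}$$

**If no epoch fails.** The loop then ends with $r_T<r_\star$ and $x_T\le\eta$. By (9) and (11),
$$Z\le(1+11\eta)\,Vd'/n+3\lambda_\star\|\beta^\star\|^2 .$$

**If epoch $t$ is the first to fail.** The ratio $r$ is at least halved at each accepted epoch, so $s=T-t\le\log_2r_t$. Part 2 of Lemma 3 gives $x_T+3\eta\le3^s(x_t+3\eta)$. Hence
$$x_T\le r_t^2,\qquad d_{\rm NA}(M_T)\le8^sd_{\rm NA}(M_t)\le r_t^3\,d_{\rm NA}(M_t),\qquad\lambda_T\le\lambda_t .$$
By (9) and (11),
$$Z\le Cr_t^8\big(Vd'/n+\lambda_\star\|\beta^\star\|^2\big).$$
The value of $r_t$ is determined before epoch $t$, and the failure has conditional probability at most $r_t^{-9}$. Along every trajectory, $\sum_t r_t^{-1}\le2/r_\star\le\eta$, where the sum is over the epochs that are run. So all failures together contribute at most $C\eta(Vd'/n+\lambda_\star\|\beta^\star\|^2)$ to $\mathbb EZ$.

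Altogether, $\mathbb EZ\le(1+C\eta)Vd'/n+C\lambda_\star\|\beta^\star\|^2$. The expected excess risk is at most $\mathbb EZ/2$, which proves both statements. ∎

## S4 Proof of Theorem 5

We use the van Trees inequality [19]. For a regular model with Fisher information $\mathcal I(\theta)$, and a smooth compactly supported prior $\pi$ with finite information $\mathcal J(\pi)$, every estimator satisfies
$$\int\mathbb E_\theta\|\hat\theta-\theta\|^2\,d\pi\ge\operatorname{tr}\Big[\Big(n\int\mathcal I\,d\pi+\mathcal J(\pi)\Big)^{-1}\Big].$$
Suppose that $\mathcal I$ is continuous and invertible at 0. Let $n\to\infty$, and then shrink the support of $\pi$. For every neighborhood $\mathcal U$ of 0, this gives
$$\liminf_n\ n\inf_{\hat\theta}\sup_{\theta\in\mathcal U}\mathbb E_\theta\|\hat\theta-\theta\|^2\ge\operatorname{tr}\big(\mathcal I(0)^{-1}\big). \tag{12}$$

*Part 1.* Let $W$ be uniform on the sphere of radius $\sqrt d$. Put $X=H^{1/2}W$ and $\beta^\star=\sigma H^{-1/2}\theta$. These laws belong to $\mathcal P$ for small $\theta$, and the excess risk is $\sigma^2\|\hat\theta-\theta\|^2/2$.

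Let $\Pi_S$ be the projection associated with $H$. Observing $X_S$ is equivalent to observing $\Pi_SW$. By reflection symmetry, $\mathbb E[W\mid S,\Pi_SW]=\Pi_SW$. With $\varphi$ the standard normal density, the conditional density of $z=y/\sigma$ is
$$\mathbb E[\varphi(z-\theta^TW)\mid S,\Pi_SW].$$
It is positive and smooth in $\theta$. Since $W$ is bounded, $\mathcal I$ is continuous by dominated convergence. The score at 0 is $z\,\Pi_SW$, so $\mathcal I(0)=Q_H$. Apply (12).

*Part 2.* Fix $\mu\ge0$, and let $H_2$ be a positive multiple of $H_1+\mu I$ with $(d-1)\|H_2\|\le\gamma^2/2$. Since $\bar d(H_1)\ge(d-1)/p$,
$$\bar d\big(\operatorname{diag}(H_2,\gamma^2/2)\big)\le\bar d(H_1)+1/p<D .$$
By (4), $\bar d$ is continuous, so all nearby matrices also satisfy $\bar d\le D$.

Let $W$ be uniform on the sphere of radius $\sqrt{d-1}$ in $\mathbb R^{d-1}$. Put $X=(H_2^{1/2}W,\ \gamma u/\sqrt2)$ with $u\in\{\pm1\}$. If $u$ is an independent uniform sign with regression coefficient zero, part 1 gives the lower bound $\sigma^2d_{\rm NA}(H_2)/2$.

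For the signal term we perturb the covariance, as is done in [5, 6]. Put $y=\sigma z$ with $z\in\{\pm1\}$, and $a=\gamma B/(\sqrt8\sigma)$, so that $a^2\le1/8$. For small $\theta$, give $(W,u,z)$ the density
$$(1+u\,\theta^TW)\big(1+az(u-\theta^TW)\big)$$
with respect to the product of the uniform laws. Then $\mathbb E[y\mid X]=\sigma a(u-\theta^TW)$ and $\operatorname{Var}(y\mid X)\le\sigma^2$. Thus $\beta^\star=(-\sigma aH_2^{-1/2}\theta,\ B/2)$. The second moment tends to $\operatorname{diag}(H_2,\gamma^2/2)$ as $\theta\to0$, so the law lies in $\mathcal P$ for small $\theta$.

The average of the density over $u$ equals 1. An observation whose last covariate is missing therefore carries no information on $\theta$. When that covariate is observed, the observed density is a polynomial in $\theta$ with bounded coefficients. At 0 its value is $1+auz$ and its gradient is $u\,\Pi_SW$. Hence $\mathcal I$ is continuous at 0, and $\mathcal I(0)=p\,Q_{H_2}/(1-a^2)$.

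Read $\hat\theta$ from the first $d-1$ coordinates of $\hat\beta$. As $\mathcal U$ shrinks, the excess risk is at least $(1-o(1))\sigma^2a^2\|\hat\theta-\theta\|^2/2$. So (12) gives the lower bound
$$\frac{\sigma^2a^2(1-a^2)}{2p}\,d_{\rm NA}(H_2)\ge\frac{\gamma^2B^2}{20p}\,d_{\rm NA}(H_2).$$
The larger of the two lower bounds is at least $(\sigma^2+\gamma^2B^2/p)\,d_{\rm NA}(H_2)/22$. The supremum of $d_{\rm NA}(H_2)$ over $\mu$ is $D/3$. ∎

## S5 Proof of Theorem 6 and add-on to Remark 1

We use two standard facts [20, Chapters 4 and 8].

- **(V1)** Suppose that for each $o$, the map $\theta\mapsto\pi(\theta,o)$ is a polynomial of degree at most $\Delta$ on $\mathbb R^k$. Then the sets $\{o:\pi(\theta,o)>0\}$ have VC dimension at most $Ck\log(2\Delta)$.
- **(V2)** On a class of VC dimension $h$, the frequencies in $N$ i.i.d. draws are uniformly within $C\sqrt{(h+\log(1/\delta))/N}$ of the probabilities, with probability at least $1-\delta$.

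### S5.1 Proof of Theorem 6

Put $v=\sigma^2+\gamma^2B^2/p_m$ and $\phi(h)=h/(1+h^2/(\gamma B)^2)$. Then
$$|\phi(h)|\le\min\{|h|,\gamma B/2\},\qquad|h-\phi(h)|\le h^2/(2\gamma B).$$
For $M\succ0$, $u\in\mathbb R^d$ and $\|\beta\|\le B$, define the observable quantities
$$f=\phi(u^TM_S^-X),\qquad\psi_{\beta,M,u}=\sum_j\frac{\delta_j}{p_j}\beta_jX_jE_jf-yf-f^2 .$$
As in Lemma 1,
$$\mathbb E\psi=\mathbb E[fX^T(\beta-\beta^\star)]-\mathbb Ef^2 .$$
By Cauchy–Schwarz and the computation of Section S2.2, the sum over $j$ has second moment at most $(\gamma^2B^2/p_m)\mathbb Ef^2\le v\,\mathbb Ef^2$. Also $\mathbb E[y^2f^2]\le v\,\mathbb Ef^2$ and $\mathbb Ef^4\le v\,\mathbb Ef^2/4$. Thus $\operatorname{Var}\psi\le(5/2)^2v\,\mathbb Ef^2$.

Let $J$ be the smallest odd integer above $C_1d^2\log(2n)$, where $C_1$ is a large universal constant. If $J>n$, return 0. Its excess risk is at most $v$, which suffices. Otherwise form $J$ blocks of size $b=\lfloor n/J\rfloor$, and let $\operatorname{med}\psi$ be the median of the block averages of $\psi$. Define
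$$\check\beta_n\in\operatorname*{arg\,min}_{\|\beta\|\le B}\ \sup_{M,u}\ \operatorname{med}\psi_{\beta,M,u}.$$
The criterion is Lipschitz in $\beta$ because $f$ is bounded, and the supremum may be restricted to a countable dense set. A measurable minimizer therefore exists.

A block average is a rational function of $(\beta,M,u)$ of degree $O(bd^2)$, with positive denominator. By (V1), the events that it lies above, or below, a variable threshold have VC dimension $O(d^2\log(2n))$. By Chebyshev's inequality, a deviation from $\mathbb E\psi$ larger than $2\sqrt{\operatorname{Var}\psi/b}$ has probability at most $1/4$. Apply (V2) to the $J$ blocks. With probability at least $1-1/n$, for all $(\beta,M,u)$,
$$|\operatorname{med}\psi-\mathbb E\psi|\le5\sqrt{v\,\mathbb Ef^2/b}\le\mathbb Ef^2+7v/b .$$
On this event the criterion is at most $7v/b$ at $\beta^\star$, and hence at $\check\beta_n$. With $w=\check\beta_n-\beta^\star$, every $f$ in the family then satisfies
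$$\mathbb E[fX^Tw]-2\,\mathbb Ef^2\le14v/b, \tag{13}$$
where the expectations are over a new observation.

Choose $M=H$ and $u=Hw/8$. Put $h=u^TH_S^-X$ and
$$q=w^THG_HHw\ge\|w\|_H^2/\|Q_H^{-1}\| .$$
Then $\mathbb E[hX^Tw]=q/8$ and $\mathbb Eh^2=q/64$. Since $|X^Tw|\le2\gamma B$, the left side of (13) is at least $q/8-3q/64=5q/64$. Hence $\|w\|_H^2\le C\|Q_H^{-1}\|vJ/n$. The complementary event contributes at most $2\gamma^2B^2/n$ to the expected excess risk. ∎

### S5.2 Simulated masks

Before seeing the data, draw $N$ masks, and define $\hat G_M$ and $\hat Q_M$ by averaging over them. For $\|u\|=1$, the quantity $u^T\Pi_Su$ lies in $[0,1]$ and is rational of degree $O(d)$ in $(u,M^{1/2})$. Apply (V1) and (V2) to its level sets, and integrate over the level. With probability at least $1-\delta$,
$$\sup_{M\succ0}\|\hat Q_M-Q_M\|\le\zeta:=\frac{\eta p_m}{8n^2},\qquad\text{provided } N\ge\frac{C(d^2\log(2d)+\log(1/\delta))}{\zeta^2}.$$

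Fix any list of masks with this property, and run Algorithm 1 with $\hat G_M$ and $\operatorname{tr}(\hat Q_M^{-1})$. By induction, $\|Q_{M_t}^{-1}\|\le n/p_m$. Indeed $Q_{M_0}=P$, and for $t\ge1$ we have $d_{\rm NA}(M_t)\le8d_{\rm NA}(M_{t-1})\le16D_{t-1}\le n$.

It follows that each computed trace is within a factor $1\pm\eta$ of $d_{\rm NA}(M_t)$. Each whitened average is multiplied by $\hat Q_{M_t}^{-1}Q_{M_t}=I+E$, where $\|E\|\le\eta/(4n)$. For an average of $b\le n$ terms with second moment at most $V'$, the mean squared error is then at most
$$(1+\|E\|)^2V'/b+\|E\|^2V'\le(1+\eta)V'/b .$$
The constant 400 in Section S2.3 absorbs these factors, and in Section S3 they only change $C$. So Theorem 4 holds for every such list.

## S6 Proof of Proposition 7

Write $\Delta_S=\operatorname{diag}(\delta_j)$.

*Part 1.* In (3), take $w=P^{-1}\Delta_Sv$, average over $S$, and optimize over $v$. This gives $G_M^{-1}\preceq M+\operatorname{diag}(\kappa_jM_{jj})$, and hence $d_{\rm NA}(M)\le d_0(M)$.

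Let $\xi$ be distributed according to the spectral measure of $H$ at $e_j$, so that $\mathbb E\xi=H_{jj}$. Then
$$(H_{jj}+\mu)\big((H+\mu I)^{-1}\big)_{jj}=1+\mathbb E\frac{(\xi-H_{jj})^2}{(\xi+\mu)(H_{jj}+\mu)} .$$
This is nonincreasing in $\mu$, so $\bar d(H)\le d_0(H)$. The left side is also at most $1+H_{jj}/\mu$. Therefore
$$d_{\rm NA}(H+\mu I)\le\frac d{p_m}+\frac{(1-p_m)\gamma^2}{p_m\mu}.$$
Optimizing over $\lambda$ in the definition of $d_n$ gives the second bound.

*Part 2.* Let $B_S$ be the sum of those $v_av_a^T$ for which $v_a$ is supported in $S$. The matrix $H^{1/2}B_SH^{1/2}$ is at most $I$, and its range lies in that of $\Pi_S$. So it is at most $\Pi_S$. Take expectations and use $\mathbb EB_S\succeq p_m^sH^{-1}$.

*Part 3.* Adding $\mu I$ preserves the block structure, so part 2 gives the first claim.

For the second, $(H+\mu I)^{-1}$ is, for $\mu>0$, the Schur complement of the upper left block in
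$$\begin{pmatrix}H^{-1}+I/\mu&-I/\mu\\-I/\mu&I/\mu\end{pmatrix}.$$
This matrix is diagonally dominant, and Gaussian elimination preserves diagonal dominance. So $(H+\mu I)^{-1}$ is diagonally dominant. It is therefore a nonnegative combination of the matrices $e_je_j^T$ and $(e_j\pm e_l)(e_j\pm e_l)^T$. Apply part 2 with $s=2$.

*Part 4.* The hypothesis is preserved by adding $\mu I$, so it suffices to bound $d_{\rm NA}(H)$. By (4) we may take $\Psi=I$, at the price of a factor $\chi$. Since $H_S^-$ increases with $S$, we may also take $p_j\equiv p=p_m$.

Let $\mathcal G$ be the event $\{U^T\Delta_SU\succeq(p/2)I\}$. The matrix $U^T\Delta_SU$ is a sum of independent positive semidefinite terms of norm at most $\nu$, and has mean $pI$. The matrix Chernoff bound [21] gives $\mathbb P(\mathcal G^c)\le ke^{-p/(8\nu)}\le p/4$.

Fix $v\in\mathbb R^d$. On $\mathcal G$, put
$$r=\Delta_SU(U^T\Delta_SU)^{-1}U^T(v-\Delta_Sv/p),\qquad w=\Delta_Sv/p+r .$$
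Off $\mathcal G$, put $r=w=0$. Then $w$ is supported on $S$, and $U^Tw=U^Tv$ on $\mathcal G$. Moreover
$$\mathbb E\|r\|^2\le\frac2p\,\mathbb E\|U^T(v-\Delta_Sv/p)\|^2\le\frac{2\nu}{p^2}\|v\|^2\le\frac{\|v\|^2}{16}.$$
It follows that
$$\mathbb E[v^THw]\ge\tfrac34\,v^TU\Lambda U^Tv+\big(1-\tfrac14-\tfrac14\big)\|v\|^2\ge\tfrac12\|v\|_H^2,$$
$$\mathbb E[w^THw]\le v^TU\Lambda U^Tv+\Big(\frac2p+\frac18\Big)\|v\|^2\le\frac3p\|v\|_H^2 .$$
Use (3) with $u=Hv$ and the trial vector $pw/6$. This gives $v^THG_HHv\ge(p/12)\|v\|_H^2$. Hence $Q_H\succeq(p/12)I$ and $d_{\rm NA}(H)\le12d/p$. ∎
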